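# Tight Consistency–Robustness Trade-offs for Online TSP with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online traveling salesman problem (OLTSP) with a predicted request sequence, in the two sequence models of Hu, Wei, Li, Chung and Liao. We ask for the best robustness of a deterministic $(1+\lambda)$-consistent algorithm in general metric spaces.

When the number of requests is unknown, the answer was known to lie between $1/\lambda-1$ and $2+2/\lambda$. We show that it is exactly $1/\lambda-\lambda$ for all $0<\lambda\le 1/4$, and we determine it within an additive $1$ for all $0<\lambda\le1$. When the number of requests is known, the answer at $\lambda=0$ was known to lie between $2$ and $3$. We show that it is exactly $3(1+\lambda)/(1+2\lambda)$ for all $0\le\lambda\le 1/9$, and that a smooth algorithm attains it. The results also hold for the uncapacitated online dial-a-ride problem.

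## 1 Introduction

A forecast lets a vehicle move toward requests that have not yet appeared. If the forecast is wrong, the same movement leaves the vehicle far from where it is needed. Learning-augmented algorithms measure both effects. Let $Z^{ALG}$ be the cost of an algorithm and $Z^{OPT}$ the optimal offline cost.

**Definition 1.** An algorithm is *$\alpha$-consistent* if $Z^{ALG}\le\alpha Z^{OPT}$ whenever the prediction is correct. It is *$\beta$-robust* if $Z^{ALG}\le\beta Z^{OPT}$ always. An $\alpha$-consistent algorithm is *smooth* if $Z^{ALG}-\alpha Z^{OPT}$ is at most a continuous function of the prediction error that vanishes at zero.

All algorithms in this paper are deterministic, and their running time is unrestricted.

**The OLTSP.** Requests appear over time in a metric space. A unit-speed server must visit them and return to the origin as early as possible. Ausiello et al. [2] proved that the optimal competitive ratio in general metric spaces is $2$.

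**The OLDARP.** In the online dial-a-ride problem, each request must be carried from one point to another. The SmartStart algorithm of Ascheuer et al. [1] is $2$-competitive.

**The OLTSP with Predictions.** Hu et al. [9] introduced two models in which release times and positions are predicted.

In the model *without identity*, the number of requests is unknown. Hu et al. gave a $(1.5+\lambda)$-consistent, $(3+2/\lambda)$-robust algorithm. Independently, Bernardini et al. [5] obtained a smooth, $(1+\lambda)$-consistent, $(2+2/\lambda)$-robust algorithm, and a lower bound of $1/\lambda-1$ for $\lambda<1/2$.

In the model *with identity*, predicted and actual requests are paired. Hu et al. gave a smooth, $1$-consistent, $3$-robust algorithm, and showed that $1$-consistency forces robustness at least $2$.

To our knowledge, these are the best previous bounds in the two models. Other work predicts only the positions [3, 8], or predicts waiting decisions [10].

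**Our Contributions.** We give the following algorithms.

1. Without identity, we obtain consistency $1+\lambda$ and robustness $1/\lambda-\lambda$ for $0<\lambda\le1/4$. For every $0<\lambda\le 1$ we obtain robustness $\max\{1/\lambda+1-\lambda,\ 3/2+1/(2\lambda)\}$ (Theorem 8).
2. With identity, we obtain consistency $1+\lambda$, robustness $3(1+\lambda)/(1+2\lambda)$ and smoothness for $0\le\lambda\le1/4$ (Theorem 10). The case $\lambda=0$ is the guarantee of [9, Theorem 14].

We also prove lower bounds for $(1+\lambda)$-consistent algorithms.

1. Without identity, the robustness is at least $1/\lambda-\lambda$, even on the half-line (Theorem 3).
2. With identity, the robustness is at least $3(1+\lambda)/(1+2\lambda)$ for $0\le\lambda\le1/9$ (Theorem 9).

For example, at consistency $5/4$ without identity, the previous bounds were $3$ and $10$, and the answer is $15/4$. Our algorithm for that model improves the trade-off of [5], but unlike theirs it has no smoothness guarantee.

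The idea of delaying the predicted route comes from [5, 9]. The idea of staying prepared for the input to end at any moment comes from threat-based algorithms [7], and was recently used to find an exact trade-off in scheduling [4]. Our main step is to construct a nearly optimal route that has this property.

## 2 Preliminaries

### 2.1 The OLTSP

The metric space has an origin $o$, and any two points are joined by a shortest path. We write $|a|=d(a,o)$. An *input* $X$ is a finite collection of requests $(t_i,p_i)$, each with a release time and a position. The requests released strictly before time $t$ form $X_{<t}$.

A *route* is a trajectory $p(t)$ with $p(0)=o$ and speed at most one. It serves a request by visiting its position at or after its release time. It *completes* a set $Y$ at time $c$ if it has served all of $Y$ and $p(c)=o$. A *continuation at time $t$* is any route that agrees with it on $[0,t]$. As in [5, 9], an algorithm's cost is the first time at which it completes the actual input.

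Let $Z(Y)$ be the optimal completion time of $Y$. Let $L(Y)$ be the length of a shortest closed tour from $o$ through $Y$, ignoring release times. Both are monotone in $Y$. We use the following facts throughout.

- **(F1)** If $(t,a)\in Y$, then $t+|a|\le Z(Y)$. If each of $a,b$ is the origin or a position in $Y$, then $|a|+d(a,b)+|b|\le Z(Y)$. In particular, $2|a|\le Z(Y)$.
- **(F2)** $L(Y)\le Z(Y)$. If $Y\neq\emptyset$ has no request released before time $g$, then $L(Y)\le2(Z(Y)-g)$.

For the last bound, suppose an optimal route first serves a request at position $q$ and time $s\ge g$. Then $|q|\le Z(Y)-s$ and $L(Y)\le |q|+Z(Y)-s$.

**The SmartStart Algorithm [1].** Between tours, the server waits at $o$. At a time $t$ when the set $U$ of released unserved requests is nonempty and $L(U)\le t$, it starts a shortest tour for $U$ and follows it to the end. We need the analysis of [1] with an arbitrary starting time.

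**Lemma 2.** *Suppose SmartStart is started at $o$ at time $c$, and let $Y$ be the set of unserved requests, including future ones. Then it finishes by time $\max\{c+L(Y),2Z(Y)\}$.*

*Proof.* Assume $Y\ne\emptyset$, and let the last tour start at time $t$ with set $U$. If $t=c$, the first bound holds. If $t>c$ and the server was idle just before $t$, then $t$ is a release time or $t=L(U)$, so $t+L(U)\le2Z(Y)$. Otherwise the previous tour started at some time $t'$ and ended at $t\le2t'$. All of $U$ was released after $t'$, so $t+L(U)\le2t'+2(Z(Y)-t')$. ∎

### 2.2 Prediction Models and Errors

In both models, the algorithm receives a predicted input $\hat X$ at time $0$. Without identity, $\hat X$ is arbitrary. With identity, both inputs have $n$ requests, and each actual request $(t_i,p_i)$ is paired with a predicted request $(\hat t_i,\hat p_i)$. The pairing is known when the request appears, and $t_n$ is the last release time. The errors of [9] are
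$$\varepsilon_{time}=\max_i|\hat t_i-t_i|,\qquad \varepsilon_{pos}=\sum_i d(\hat p_i,p_i).$$

## 3 Trade-offs for a Predicted Sequence

The proofs for this section are in the appendices.

### 3.1 Prediction without Identity

We begin with the lower bound. It uses requests released at time $r$ and position $r$, as in the half-line bound of Blom et al. [6]. We repeat such requests at growing scales, so that the delay forced at one scale carries over to the next.

**Theorem 3.** *Let $0<\lambda\le1$. Without identity, every $(1+\lambda)$-consistent algorithm has robustness at least $1/\lambda-\lambda$, even on the half-line.*

For the upper bound, fix $\beta\ge2$. A *prefix* of $X$ is a set $P=X_{<\tau}$, where $\tau$ is a release time in $X$. We write $\tau(P)=\tau$. The prefixes form a chain of proper subsets of $X$, starting with $\emptyset$. If $X$ is predicted and only $P$ arrives, the server notices at time $\tau(P)$.

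**Definition 4.** Consider a route $p$ for an input $X$.

- It *protects* a prefix $P$ if some continuation at time $\tau(P)$ completes $P$ by time $\beta Z(P)$.
- It is *guarded* at time $t$ if $|p(t)|\le(\beta-2)t$, or if for some $g\le t$ a continuation at time $t$ completes $X_{<g}$ at a time in $[t,\beta g]$.

The route is *safe* if it protects every prefix and is guarded at all times. The input $X$ is *$c$-feasible* if a safe route completes it by time $c$.

A safe route remains safe if it stops at $o$ once it has completed $X$, and we always assume that it does. For $\beta\ge3$, every route is guarded at all times.

**Algorithm 1: LAR-Safe**

1. Choose a safe route for $\hat X$ that completes it by time $(1+\lambda)Z(\hat X)$. Follow it until the first time $t$ at which the actual and predicted releases differ. Let $P=X_{<t}=\hat X_{<t}$.
2. **If** $t$ is a predicted release time, $Z(P)\le t$, and $P$ has not been completed by time $t$, follow a continuation that completes $P$ by time $\beta Z(P)$.
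3. **Else if** $|p(t)|\le(\beta-2)t$, return to $o$.
4. **Else** follow a continuation that completes $X_{<g}$ at a time in $[t,\beta g]$, for some $g\le t$.
5. Run SmartStart.

**Lemma 5.** *Let $0<\lambda\le1$ and $\beta\ge2$. If every input $X$ is $(1+\lambda)Z(X)$-feasible, then LAR-Safe is $(1+\lambda)$-consistent and $\beta$-robust.*

It remains to construct safe routes. The first construction completes a small prefix recursively and then joins a delayed optimal route.

**Lemma 6.** *Let $0<\lambda\le1$ and $\beta=\max\{1/\lambda+1-\lambda,\ 3/2+1/(2\lambda)\}$. Every input $X$ is $(1+\lambda)Z(X)$-feasible.*

The additive loss of $1$ comes from a prefix that is slightly too large to complete first. To remove it, we let the server travel outward through a point of that prefix which the optimal route visits on its way back. If the input ends, the server retraces its path to that point and finishes cheaply.

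This detour requires an earlier departure, which may endanger a still smaller prefix. We show that whenever it does, the larger prefix could have been completed first after all. Part (ii) below carries this information through the induction.

**Lemma 7.** *Let $0<\lambda\le1/4$, $\beta=1/\lambda-\lambda$ and $K=1/\lambda-2$. Let $X$ be an input with $Z(X)=F$.*

*(i) $X$ is $(1+\lambda)F$-feasible.*

*(ii) Let $0<\delta\le\lambda F/5$. Suppose some prefix $Q$ with $\beta Z(Q)\le(1+\lambda)F-\delta$ is not $(\lambda F+K\delta)$-feasible. Then $X$ is $((1+\lambda)F-\delta)$-feasible.*

Lemmas 5–7, Theorem 3 and the lower bound of $2$ from [2] give our main result.

**Theorem 8.** *Without identity, for $0<\lambda\le1/4$, LAR-Safe is $(1+\lambda)$-consistent and $(1/\lambda-\lambda)$-robust, and this robustness is optimal. For every $0<\lambda\le1$, it achieves consistency $1+\lambda$ with robustness $\max\{1/\lambda+1-\lambda,\ 3/2+1/(2\lambda)\}$, which is within an additive $1$ of optimal in general metric spaces.*

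### 3.2 Prediction with Identity

In this model the input cannot end unnoticed. However, all remaining requests may appear at the origin while the server is away.

**Theorem 9.** *Let $0\le\lambda\le1/9$. With identity, every $(1+\lambda)$-consistent algorithm for general metric spaces has robustness at least $3(1+\lambda)/(1+2\lambda)$.*

Our algorithm runs the LAR-Trust route of [9] on a slower clock. That route, denoted by $\gamma$, takes the requests in the order of an optimal route for $\hat X$. For each request $i$, it goes to $\hat p_i$, waits until $t_i$ if necessary, and makes a round trip to $p_i$. Finally it returns to $o$, at a time $E$, and stays there.

For $g\ge0$, let $\gamma_g$ be the same route for the input in which every request with $t_i\ge g$ is replaced by $(g,\hat p_i)$. Its end time $E(g)$ is known at time $g$. Set
$$\rho=\frac{1-\lambda}{1+2\lambda}.$$
Call $g$ *good* if $E(g)\le(1+2\rho)g$. Let $G(t)$ be the supremum of the good times in $[0,t]$, or $0$ if there are none.

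**Algorithm 2: LAR-Pace**

1. Let $H(t)=\max\{\rho t,G(t)\}$ and $u(t)=t-\sup_{0\le t'\le t}\,(t'-H(t'))$.
2. Until time $t_n$, be at $\gamma(u(t))$ at time $t$.
3. At time $t_n$, take a shortest path through the unserved requests to $o$.

In words, the clock $u$ advances at rate at most one, and as fast as possible subject to $u\le H$.

**Theorem 10.** *For $0\le\lambda\le1/4$, LAR-Pace satisfies*
$$Z^{ALG}\le\min\left\{\frac{3(1+\lambda)}{1+2\lambda}Z^{OPT},\ (1+\lambda)\big(Z^{OPT}+2\varepsilon_{time}+4\varepsilon_{pos}\big)\right\}.$$

## 4 Extension to the Dial-a-Ride Problem

**Corollary 11.** *Theorems 3, 8, 9 and 10 hold for the OLDARP with unlimited capacity, where $\varepsilon_{pos}$ sums the errors of pickups and deliveries.*

*Proof.* The lower bounds carry over because the OLTSP is a special case.

For the upper bounds, regard a request as two *stops* with a common release time, and require every tour to visit the pickup before the delivery. Facts (F1) and (F2) hold for stops. With unlimited capacity, carrying an item during a detour or revisiting a finished stop does no harm. Hence the proofs of Lemmas 2, 5 and 6 apply unchanged.

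In the proof of Lemma 7, let $A,a,b,q$ refer to stops, and say that a prefix contains a stop if it contains its request. Every route there performs the outstanding stops either by a full tour or in their order on the optimal route. Pickups therefore precede deliveries. In Theorem 10, let $\gamma$ process the $2n$ predicted stops in their optimal order. ∎

## 5 Conclusion

We have found the optimal robustness for $\lambda\le1/4$ without identity and for $\lambda\le1/9$ with identity. The exact values for larger $\lambda<1$ remain open. In particular, we do not know whether $\max\{2,1/\lambda-\lambda\}$ is always attainable without identity. It is also open whether the optimal trade-off in that model is compatible with smoothness, and how much randomization helps.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 3

Let the algorithm be $(1+\lambda)$-consistent and $\beta$-robust. Define
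$$Z_1=c_1=1,\qquad Z_{i+1}=\beta Z_i+c_i,\qquad c_{i+1}=c_i+Z_{i+1},\qquad r_i=Z_i/2.$$
Predict the requests $(r_i,r_i)$ for $i=1,\dots,n$. The first $i$ of them have optimal cost $Z_i$.

We claim that, on the predicted input, the server does not complete the first $i$ requests before time $c_i$. This is clear for $i=1$. Assume it for some $i<n$, and consider two cases.

- The server completes the first $i$ requests by time $r_{i+1}$. Then it is at $o$ at some time in $[c_i,r_{i+1}]$, so $p(r_{i+1})\le r_{i+1}-c_i$.
- It does not. On the input consisting of these $i$ requests alone, the run is the same up to time $r_{i+1}$. Robustness gives $r_{i+1}+p(r_{i+1})\le\beta Z_i$, so again $p(r_{i+1})\le r_{i+1}-c_i$.

In both cases, request $i+1$ is served no earlier than $r_{i+1}+c_i$. The server then returns no earlier than $c_{i+1}$, which proves the claim.

By consistency, $g_n:=c_n/Z_n\le1+\lambda$ for every $n$. We have $g_1=1$ and $g_{n+1}=1+g_n/(\beta+g_n)$. This sequence increases to a limit $1+\mu$ with $0<\mu\le\lambda$. The limit satisfies $\mu=(1+\mu)/(\beta+1+\mu)$, so $\beta=1/\mu-\mu\ge1/\lambda-\lambda$. ∎

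### A.2 Proof of Lemma 5

The continuations in Steps 2 and 4 exist because the route is safe. If $X=\hat X$, the cost is at most $(1+\lambda)Z(X)\le\beta Z(X)$. Otherwise, let $t$ and $P$ be as in Step 1, and write $Z=Z(X)$.

If $X=P$, then $P$ is a prefix of $\hat X$ with $\tau(P)=t$. If in addition $P$ was completed by time $t$, or Step 2 is used, protection bounds the cost by $\beta Z$.

In all remaining situations $Z\ge t$. Indeed, either $X=P$ and $Z(P)>t$, or some request is released at time $t$ or later.

- After Step 3, the server is at $o$ by time $(\beta-1)t$. Lemma 2 bounds the cost by $\max\{(\beta-1)t+Z,2Z\}\le\beta Z$.
- After Step 4, or Step 2 with $g=t$, the server has completed $X_{<g}$ by time $\beta g$, where $g\le Z$. Lemma 2 and (F2) bound the cost by $\max\{\beta g+2(Z-g),2Z\}\le\beta Z$. ∎

### A.3 Proof of Lemma 6

Let $T=(1+\lambda)/\beta$. We first record two inequalities. Since $\beta\ge\frac{1+3\lambda}{2\lambda}\ge\frac{3(1+\lambda)}{1+2\lambda}$, we have $(3-\beta)T\le\lambda$. Hence
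$$\max\{0,t-\lambda\}\le(\beta-2)t\qquad\text{for }0\le t\le T.\tag{1}$$
For $\lambda/(1+\lambda)\le x\le T$, we also have
$$\max\left\{\frac{1-\lambda+(1+\lambda)x}{2},\ 1-2\lambda+(1+\lambda)x\right\}\le(\beta-1)x.\tag{2}$$
To see this, use $1\le(1+\lambda)x/\lambda$. The first term is then at most $(1+1/\lambda)x/2$, and for $\lambda\le1/2$ the second is at most $(1/\lambda-\lambda)x$. For $\lambda>1/2$, use $1\ge x/T$ in the second term instead. The claim then reduces to $(1+\lambda)(2+\lambda)\le3\lambda\beta=(9\lambda+3)/2$, which is $(2\lambda-1)(1-\lambda)\ge0$.

We use induction on the number of distinct release times. The case $Z(X)=0$ is trivial, so scale to $Z(X)=1$. Let $p^*$ be an optimal route and put $\sigma(t)=t-|p^*(t)|$. For $t\le1$ we have $\sigma(t)\ge\max\{0,2t-1\}$.

**The route.** Let $P$ be the largest prefix for which $f=Z(P)$ and $\tau=\tau(P)$ satisfy
$$f\le\tau\qquad\text{and}\qquad c:=(1+\lambda)f\le\lambda+\sigma(\tau).$$
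The empty prefix qualifies. Follow a safe route for $P$ that completes it by time $c$, and wait at $o$ until time $\lambda+\sigma(\tau)$. Then go straight to $p^*(\tau)$, arriving at time $\lambda+\tau$, and follow $p^*$ with delay $\lambda$. This route completes $X$ by time $1+\lambda$. For $t\ge c$, it satisfies $|p(t)|\le\max\{0,t-\lambda\}$.

**The route is guarded.** For $t\le\min\{c,\tau\}$, this is inherited from the route for $P$. For $\tau<t\le c$, take $g=\tau$, since $c\le\beta\tau$. For $c<t\le T$, use (1). For $T<t\le1+\lambda$, take $g=t$. After that the server stays at $o$.

**The route protects every prefix.** For prefixes smaller than $P$ this is inherited, and for $P$ it follows from $c\le\beta f$. Consider a larger prefix $P'$, with $f'=Z(P')\ge\tau$ and $\tau'=\tau(P')$.

If $f'\ge T$, the route itself finishes by time $\beta f'$. If $\tau'\le c$, the server can tour $P'\setminus P$ from time $c$ and finish by $c+2(f'-\tau)\le\beta f'$.

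Otherwise, the server can turn back at time $\tau'$ and reach $o$ by time $\max\{\tau',2\tau'-\lambda\}$. It suffices to bound this by $(\beta-1)f'$. If $\tau'\le f'$, use (1). If $f'<\tau'$, the choice of $P$ gives $(1+\lambda)f'>\lambda+\sigma(\tau')$. Thus $f'>\lambda/(1+\lambda)$ and $2\tau'<1-\lambda+(1+\lambda)f'$, so (2) applies. ∎

### A.4 Proof of Lemma 7

Here $\beta\ge15/4$, so a route is safe as soon as it protects every prefix. In particular, every prefix of a $c$-feasible input is $c$-feasible. We use
$$K\ge2,\qquad K\lambda=1-2\lambda,\qquad\beta=(1+\lambda)(K+1).$$
We prove (i) and (ii) together, by induction on the number of distinct release times. The case $F=0$ is trivial, so scale to $F=1$. By induction, both statements hold for every prefix of $X$.

**Critical prefixes.** For $D\ge0$, call a prefix $Q$ *$D$-critical* if it is not $D$-feasible and
$$2\tau(Q)-D>(\beta-1)Z(Q).$$

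**Claim 12.** *Let $D\ge0$.*

*(a) If a prefix $Q$ is not $D$-feasible, then $Z(Q)>D/(1+\lambda)$. If it is $D$-critical, then $2\tau(Q)>D/(\lambda(1+\lambda))$.*

*(b) If a prefix is neither $D$-feasible nor $D$-critical, then every route that is at $o$ at time $D$ protects it.*

*(c) There is a route $\Pi_D$ on $[0,D]$ that ends at $o$ and serves every $D$-feasible prefix. Each of its continuations protects every prefix that is not $D$-critical.*

*Proof.* (a) The first bound follows from (i) for $Q$. The second then follows from $\beta+\lambda=1/\lambda$.

(b) Some continuation at time $\tau(Q)$ is at $o$ at time $\max\{D,2\tau(Q)-D\}\ge\tau(Q)$. This time is at most $(\beta-1)Z(Q)$, by (a) and non-criticality. A tour of $Q$ adds at most $Z(Q)$.

(c) Let $Q$ be the largest $D$-feasible prefix. Complete it safely by time $\min\{D,(1+\lambda)Z(Q)\}$ and wait. This protects $Q$ and all smaller prefixes, whatever happens after time $D$. Part (b) covers the larger prefixes. ∎

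**Reduction to one prefix.** Put $\delta=0$ when proving (i). In both parts, set
$$y=\lambda-\delta\ge4\lambda/5,\qquad z=\lambda+K\delta.$$
We need a safe route that completes $X$ by time $1+y$. Let $p^*$ be an optimal route. If no prefix is $y$-critical, follow $\Pi_y$ and then $p^*$ with delay $y$.

Otherwise, let $P$ be the smallest $y$-critical prefix, with $f=Z(P)$ and $\tau=\tau(P)$. Every larger prefix $P'$ has $Z(P')\ge\tau$. By Claim 12(a),
$$\beta Z(P')>\frac{y(1-\lambda)}{2\lambda^2}\ge1+y.\tag{3}$$
The last step holds because $y\big(\frac{1-\lambda}{2\lambda^2}-1\big)\ge\frac{2(1-\lambda)}{5\lambda}-\frac{4\lambda}5\ge1$. So any route that completes $X$ by time $1+y$ protects all larger prefixes. We only need to protect $P$ and its prefixes.

Moreover, **$P$ is not $z$-feasible**. In (i), this holds because $z=y$. In (ii), inequality (3) shows that the given prefix $Q$ is contained in $P$, and $Q$ is not $z$-feasible. By Claim 12(a),
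$$\delta':=(1+\lambda)f-z>0.$$

**Notation for the optimal route.** Order the requests as $p^*$ serves them.

- The first request outside $P$ has position $q$ and is served at time $s\ge\tau$. Put $\sigma=s-|q|\ge0$.
- $A\subseteq P$ is the set of requests served before it. The last of them has position $a$, with $a=o$ if $A=\emptyset$.
- The first request of $P\setminus A$ has position $b$, with $b=o$ if there is none.

We may assume that $p^*$ waits at $a$ until time $s_a=s-d(a,q)$ and then goes straight to $q$. Since $t-|p^*(t)|$ is nondecreasing,
$$t-|p^*(t)|\le\sigma\qquad\text{for }t\le s.\tag{4}$$
There is also a path from $b$ through $P\setminus A$ to $o$ of length at most
$$\ell:=1-s-d(b,q).$$

Each route below serves $A$, reaches $q$ at time $s+y$, and then follows $p^*$ with delay $y$. It therefore completes $X$ by time $1+y$.

**Case 1: $(1+\lambda)f\le y+\sigma$.** Complete $P$ safely by time $(1+\lambda)f$. Wait until time $y+\sigma$, and go straight to $q$. This protects $P$ and its prefixes.

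From now on, assume that Case 1 fails. Since $\beta\ge3+\lambda$, we then have
$$y+\sigma+2f<\beta f\qquad\text{and}\qquad\sigma<\delta'+(K+1)\delta.\tag{5}$$

**Case 2: $d(a,q)+d(a,b)-d(b,q)\le\beta f+y-1$.** Follow $\Pi_y$ and then $p^*$ with delay $y$. The prefixes of $P$ are not $y$-critical, so they are protected. For $P$ there are two possibilities.

- If $\tau\le y+s_a$, the server can keep to the route until time $y+s_a$, return to $o$, and tour $P$. By (4) and (5), it finishes by time $y+s_a+|a|+f\le y+\sigma+2f<\beta f$.
- Otherwise, at time $\tau\le s$ it has served $A$ and is within distance $d(a,q)-y$ of $a$. It can finish through $a$ and $b$ by time
$$s+d(a,q)-y+d(a,b)+\ell=1-y+d(a,q)+d(a,b)-d(b,q)\le\beta f.$$

**Case 3: $d(a,q)+d(a,b)-d(b,q)>\beta f+y-1$.** The server will serve $A$, return to $o$, and travel to $q$ through $b$. Define
$$D_2=y+s-d(b,q)-|b|,\qquad D_1=D_2-s_a-|a|,\qquad S=(\beta-1)f+2y-1.$$
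Substituting $(1+\lambda)f=z+\delta'$ gives
$$S=\lambda f+K\delta'+(K^2-2)\delta\ \ge\ \lambda f+K\delta'.\tag{6}$$
The case assumption gives $D_1>S+f-(|a|+d(a,b)+|b|)$. By (F1), $s_a\ge|a|$ and $d(a,b)\le|a|+|b|$, it follows that
$$D_1\ge S,\qquad D_2\ge S+f-2|b|\ge S.\tag{7}$$
The next two claims show that these departure times leave enough room for the prefixes of $P$.

**Claim 13.** *Every prefix $Q$ of $P$ with $(\beta-1)Z(Q)<f+\sigma-S$ is $S$-feasible.*

*Proof.* Suppose not. Then $Z(Q)>S/(1+\lambda)$, and the hypothesis gives $S<\lambda(1+\lambda)(f+\sigma)$. By (5) and (6),
$$K\delta'+(K^2-2)\delta<\lambda^2f+\lambda(1+\lambda)\delta'+(1-\lambda^2)\delta.$$
Since $K\ge2$ and $\lambda\le1/4$, this implies $\frac{27}{16}\delta'+\delta<\lambda^2f$. In particular, $\delta'<\lambda f/5$ and $\delta<\lambda^2f$.

Using (5) and (6) again,
$$(\beta-1)Z(Q)<(1-\lambda)f-(K-1)\delta'+(K+3-K^2)\delta\le(1-\lambda+\lambda^2)f-\delta'.$$
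We also have
$$1<\frac{\beta}{\beta-1}=\frac{1-\lambda^2}{1-\lambda-\lambda^2}\le\frac{1+\lambda}{1-\lambda+\lambda^2},$$
where the last inequality is equivalent to $3\lambda-\lambda^2\le1$. Hence $\beta Z(Q)\le(1+\lambda)f-\delta'$.

By (6), $Q$ is not $(\lambda f+K\delta')$-feasible. So statement (ii) applies to the input $P$ with parameter $\delta'$. Since $(1+\lambda)f-\delta'=z$, it shows that $P$ is $z$-feasible, a contradiction. ∎

**Claim 14.** *A prefix $Q$ of $P$ is not $D_2$-critical. If $A\not\subseteq Q$, it is not $D_1$-critical either.*

*Proof.* By Claim 13, $Q$ is not $D$-critical whenever
$$D\ge S\qquad\text{and}\qquad 2\tau(Q)-D\le f+\sigma-S.\tag{8}$$

Suppose $A\setminus Q$ contains a request, at position $v$. It is released no earlier than $\tau(Q)$, and $p^*$ serves it by time $s$. Thus $\tau(Q)+|v|\le f$ by (F1), and $\tau(Q)-|v|\le\sigma$ by (4). Adding these and using (7) gives (8) for $D_1$.

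For $D_2$, first suppose that $b=o$ or that the request defining $b$ is outside $Q$. Then $\tau(Q)+|b|\le f$. By (7), $2\tau(Q)-D_2\le f-S$, so (8) holds.

Otherwise $2|b|\le Z(Q)$, so $D_2\ge(1+\lambda)f-Z(Q)$ by (6) and (7). Suppose $Q$ were $D_2$-critical. Then $(1+\lambda)Z(Q)>D_2$, which gives $Z(Q)>f/2$. It would follow that
$$2f\ge2\tau(Q)>D_2+(\beta-1)Z(Q)\ge(1+\lambda)f+(\beta-2)Z(Q)>\frac{1/\lambda+\lambda}{2}f>2f,$$
which is impossible. ∎

We now define the route up to time $D_2$.

- If some $D_2$-feasible prefix contains $A$, follow $\Pi_{D_2}$. By Claims 12(c) and 14, all prefixes of $P$ are protected.
- Otherwise, follow $\Pi_{D_1}$, follow $p^*$ with delay $D_1$ until time $D_1+s_a$, and return to $o$, arriving at time $D_2$. Prefixes of $P$ that do not contain $A$ are protected by Claims 12(c) and 14. Those that contain $A$ are neither $D_2$-feasible nor $D_2$-critical, so Claim 12(b) applies.

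In both cases, the server is at $o$ at time $D_2$ and has served $A$. It goes straight to $b$ and then straight to $q$, arriving at time $s+y$. It remains to protect $P$.

- If $\tau\le D_2+|b|$, the server can keep to the route until time $D_2+|b|$, return to $o$, and tour $P$. Since $d(b,q)\ge|q|-|b|$, it finishes by time
$$D_2+2|b|+f\le y+\sigma+2|b|+f\le y+\sigma+2f<\beta f.$$
- Otherwise, at time $\tau\le s$ it is within distance $d(b,q)-y$ of $b$. It can finish through $b$ by time $s+d(b,q)-y+\ell=1-y$. This suffices, because
$$\beta f>(K+1)z=1-\lambda+K(K+1)\delta\ge1-y.$$

The route is therefore safe, and the induction is complete. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 9

Let $R=3(1+\lambda)/(1+2\lambda)$. Suppose an algorithm is $(1+\lambda)$-consistent and $\beta$-robust with $\beta<R$. Set
$$h=\frac{1+2\lambda}3,\qquad\Sigma=\frac{3\lambda h}{2+\lambda},\qquad r=\frac{h-\Sigma}2,\qquad m=1-h-r-\Sigma.$$
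Direct calculation gives
$$(3-R)h=\lambda,\qquad (2R-4)h=1-h=2r(R-1).\tag{9}$$
For $\lambda\le1/9$, we have $1/3\le h\le11/27$ and $\Sigma<1/15$. Therefore
$$2r>\lambda,\qquad r+m>h+\lambda,\qquad 1/3<m\le h+r.\tag{10}$$

**The instance.** Take a cycle with edges $oq$, $qv$ and $vo$ of lengths $h$, $m$ and $r$. Each edge is a shortest path. Attach $k$ pendant edges of length $\eta/2$ at $o$, where $\eta=\Sigma/k<2r(R-\beta)$. If $\lambda=0$, take $k=\eta=0$. Put $\theta_j=2r+j\eta$, so that $\theta_k=h$. The prediction consists of:

- the request $(0,v)$;
- for $j=1,\dots,k$, a request at the tip of pendant edge $j$ at time $\theta_{j-1}$;
- the request $(h,q)$;
- *late* requests at $v$ and at every tip, all at time $h+m$.

Visiting $q$, then $v$, and then the tips completes this input by time $1$.

**The run on the predicted input.** Let the server serve $q$ at time $t_q\ge h$. If it served a late request first, it would finish no earlier than $(h+m)+\min\{h,m\}+h\ge4/3$, which violates consistency. So after $t_q$ it needs time at least $m+r+\Sigma=1-h$. Hence $t_q\le h+\lambda$.

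By (10), the server does not visit $v$ before $t_q$, and it does not visit $o$ during $[2r,t_q]$. At time $\theta_j$ it is therefore on the edge $oq$, and it has served neither $v$ nor any tip. Write its distance from $o$ as $\theta_j-y_j$. The speed limit and $t_q\le h+\lambda$ give
$$0\le y_0\le\dots\le y_k\le\lambda.$$

**The runs on other inputs.** For $0\le j\le k$, keep the requests released before $\theta_j$, and replace each of the others by $(\theta_j,o)$. This input has the predicted size. Its optimum is $\theta_j$, attained by serving $v$ and then tips $1,\dots,j$.

The run is unchanged up to time $\theta_j$. The server must still visit $v$ and $j$ tips, and it can reach $v$ through $o$ or through $q$. Robustness therefore gives
$$\min\{3\theta_j-y_j,\ \ y_j+1-h+\theta_j\}\le\beta\theta_j.\tag{11}$$

We show by induction that $y_j\ge(3-\beta)\theta_j$. It suffices to show that the second term in (11) exceeds $\beta\theta_j$. For $j=0$, this term is at least $R\theta_0$ by (9). For $j\ge1$, induction gives $y_j\ge(3-R)\theta_{j-1}\ge(3-R)\theta_j-\eta$. Also $1-h\ge(2R-4)\theta_j$ by (9). So the second term is at least $R\theta_j-\eta>\beta\theta_j$.

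Finally, $y_k\ge(3-\beta)h>(3-R)h=\lambda$, a contradiction. ∎

### B.2 Proof of Theorem 10

Write $Z=Z^{OPT}$. Note that
$$\tfrac12\le\rho\le1,\qquad 2+\rho=\frac{3(1+\lambda)}{1+2\lambda},\qquad\frac{1-\rho}{1+2\rho}=\lambda.$$

**The routes $\gamma_g$.** We use the same shortest paths in $\gamma$ and in every $\gamma_g$. Then $\gamma_g$ agrees with $\gamma$ on $[0,g]$, because neither passes a request with $t_i\ge g$ before time $g$. Also $E(g)\le E$, since the replacement only advances release times and removes round trips.

The function $E(g)$ is left-continuous. Indeed, the set of replaced requests is constant on a small interval ending at $g$, and the end time is continuous in the release times. Consequently, $G(t)$ is itself good whenever it is positive.

**The clock.** The function $H$ is nondecreasing and satisfies $\rho t\le H(t)\le t$. So $u$ is nondecreasing and $1$-Lipschitz, with
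$$\rho t\le u(t)\le H(t)\le t.$$
Thus the algorithm is online and respects the speed limit. Whenever the clock passes a time at which $\gamma$ serves a request, the server serves it too.

**Consistency and smoothness.** We first recall the bound on $E$ from [9]. Delaying the optimal route for $\hat X$ by $\varepsilon_{time}$ and inserting the round trips shows that $E\le Z(\hat X)+\varepsilon_{time}+2\varepsilon_{pos}$. Exchanging the two inputs gives $Z(\hat X)\le Z+\varepsilon_{time}+2\varepsilon_{pos}$. Hence $E\le Z+2\varepsilon_{time}+4\varepsilon_{pos}$.

Every time $t\ge E/(1+2\rho)$ is good, and so has $H(t)=t$. At earlier times, $t-H(t)\le(1-\rho)t\le\lambda E$. Therefore $u(t)\ge t-\lambda E$ for all $t$. Following $\gamma(u(t))$ to the end would finish by time $(1+\lambda)E$, and Step 3 finishes no later.

**Robustness.** Let $t=t_n\le Z$. If $u(t)=\rho t$, the server is within distance $\rho t$ of $o$. Returning and touring all requests finishes by time $t+\rho t+Z\le(2+\rho)Z$.

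Otherwise $\rho t<u(t)\le g:=G(t)\le t$, and $g$ is good. The part of $\gamma$ traversed so far is also an initial part of $\gamma_g$. Since $t_n\ge g$, we have $E(g)\ge g\ge u(t)$. The server can therefore finish $\gamma_g$ in a further time $E(g)-u(t)$, which completes $X_{<g}$. It can then tour the remaining requests. By (F2),
$$\begin{aligned}Z^{ALG}&\le t-u(t)+E(g)+2(Z-g)\\&\le(1-\rho)t+(2\rho-1)g+2Z\\&\le\rho t+2Z\ \le\ (2+\rho)Z.\end{aligned}$$
The third inequality uses $\rho\ge1/2$ and $g\le t$. ∎
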